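# Linear Combination of K Prescheduled Checkpoints Leaves a Worst-Case Factor ¼ ln(N/K) in Nonsmooth SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Combination of Saved Checkpoints (LCSC) stores $K$ checkpoints of a training run and searches for their best combination, with negative coefficients allowed. Its theoretical motivation is SGD with steps $1/(\beta n)$ on a nonsmooth $\beta$-strongly convex loss, with gradient second moments at most $G^2$. We determine how much the search can guarantee in this setting. Suppose the saving times are fixed in advance and placed optimally, and the coefficients are chosen in hindsight with full knowledge of the loss. The dimension-free worst-case error after $N\ge K$ steps is then
$$\frac{G^2}{\beta N}\Big(\frac14\ln\frac NK+O(1)\Big).$$
For every set of saving times with $N/K$ large, we construct a noiseless run whose checkpoints lie exactly on one hyperplane, and every point of that hyperplane has at least this error. A plain average attains the bound. We also give two extensions. **(a) Averaged snapshots.** For $K\ge2$ snapshots of an exponential moving average with memory $\tau\le N/K$, the same formula holds with $K\tau$ in place of $K$. **(b) Richer searches.** In sufficiently high dimension, the lower bound holds for every randomized post-processing method with a given budget of loss evaluations, including layer-wise coefficient search. Analogous results hold for convex losses with the standard constant step size.

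## 1 Introduction

Weight averaging is a routine part of training generative models, usually in the form of an exponential moving average (EMA). Liu et al. (2025) propose LCSC, which replaces the fixed EMA coefficients by searched ones, and they report large gains for diffusion and consistency models. Their coefficients may be negative, and their experiments indicate that this freedom matters.

They motivate the method through nonsmooth strongly convex optimization. There the last iterate of SGD has error of order $\ln N/N$, while the optimal rate is $1/N$. They bound the error of EMA, and they show that a combination of three EMA snapshots is generally not itself an EMA. This leaves a quantitative question: how much of the logarithm can a perfect search over $K$ saved models remove?

Known lower bounds for the last iterate and for suffix averages do not answer it, for two reasons. First, the checkpoints can be placed anywhere, so one loss must be large at $K$ arbitrary times. Second, the coefficients are unbounded. A hard instance usually certifies its error through one linear piece of the loss. If two checkpoints have even slightly different values on that piece, extrapolation destroys the certificate. We therefore construct a run in which one linear piece takes *exactly* the same large value at every checkpoint.

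**For saving times fixed in advance, and for the two step-size rules of Sec. 3.1, we obtain the following.**

**(a) The exact worst-case value of search.** In units of $G^2\eta_N$, where $\eta_N$ is the final step size, the best guarantee from $K\le N$ checkpoints is $\frac14\ln(N/K)+O(1)$. The optimal rate thus requires saving a constant fraction of all iterates. Fixed coefficients achieve this guarantee.

**(b) The limits of stronger variants.** For $K\ge2$, EMA snapshots with memory $\tau$ are worth $K\tau$ raw checkpoints. In high dimension, neither a larger search space nor a better derivative-free optimizer improves the guarantee.

**Organization.** Sec. 2 reviews earlier work, and Sec. 3 states the results. Sec. 4 builds the hard instance. Sec. 5 discusses the scope of the results. App. A contains the proofs.

## 2 Background and Related Work

**Last Iterate of SGD.** With steps $1/(\beta n)$, Shamir and Zhang (2013) prove the rate $O(G^2\ln N/(\beta N))$, and Harvey et al. (2019) prove a matching lower bound. De Feo (2026) lowers the leading constant of the upper bound from $17$ to $1$. For the deterministic constant-step method, Zamani and Glineur (2025) find the exact last-iterate error, whose logarithmic term has constant $\frac14$. Step sizes tuned to the horizon remove the logarithm (Jain et al., 2021). No predetermined horizon-free schedule achieves the optimal rate at all times (Kornowski and Shamir, 2026; de Feo, 2026).

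**Weight Averaging.** Averaging the last half of the iterates gives the rate $O(1/N)$ (Rakhlin et al., 2012). The result closest to ours is due to Harvey et al. (2019). It shows that *convex* combinations of the *last* $K$ iterates can have error $\frac1{36}\frac{G^2}{\beta N}\ln(N/K)$, in our normalization. We allow any $K$ times, any real coefficients and EMA snapshots, and we determine the error up to an additive $O(G^2/(\beta N))$.

**Search and Extrapolation.** Signed combinations accelerate gradient descent on quadratics (Scieur et al., 2016). Luner and Grimmer (2024) study fixed extrapolation on smooth convex losses. Drori and Taylor (2020) show that, for a class of methods, subspace searches can be replaced by fixed coefficients with the same worst-case guarantee. Zhu et al. (2026) prove such a minimax equality for the convex hull of all subgradient iterates.

**Borrowed Techniques.** Our upper bound adapts the moving comparator of Zamani and Glineur. Our lower bound starts from a mechanism of Harvey et al., in which each step displaces a fresh coordinate that then decays. The record argument in Lem. A.2 is in the spirit of Riesz's rising sun lemma. Thm. 3.4 uses the standard rotation argument, which goes back to Nemirovski and Yudin (1983). The new ingredients are a schedule of displacements that is sharp for every set of times, and a way to place all saved models on one hyperplane with bounded gradients.

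## 3 Theoretical Limits of LCSC

### 3.1 Definition of the Search Problem

**Analysis Framework.** Let $f:\mathbb R^P\to\mathbb R$ be convex, with minimum $f^*$ attained at $\theta^*$. From a deterministic $\theta_0$, SGD computes
$$\theta_n=\theta_{n-1}-\eta_n\hat g_n .$$
The conditional mean of $\hat g_n$ given the past is a subgradient of $f$ at $\theta_{n-1}$, and $\mathbb E\|\hat g_n\|^2\le G^2$. We assume this for $n\le N+1$; the extra call only serves to control $f(\theta_N)$. We consider two settings.

- **(SC)** $f$ is $\beta$-strongly convex and $\eta_n=1/(\beta n)$. This is the framework of Liu et al.
- **(CV)** $\|\theta_0-\theta^*\|\le\Delta$ and $\eta_n=\Delta/(G\sqrt N)$. Here we set $\beta=0$.

In both settings, $G^2\eta_N$ is the order of the optimal error. Throughout, $N\ge16$, and $C$ denotes an absolute constant that may change between statements.

**Saved Models.** For $\gamma\in[0,1)$, the EMA is defined by $\tilde\theta_0=\theta_0$ and $\tilde\theta_n=\gamma\tilde\theta_{n-1}+(1-\gamma)\theta_n$. Its *memory* is $\tau=1/(1-\gamma)$. The case $\tau=1$ gives raw checkpoints. For saving times $S\subseteq\{1,\dots,N\}$, the search space is
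$$\mathcal L(S)=\operatorname{span}\{\theta_0,\ \theta_s,\ \tilde\theta_s: s\in S\}.$$
It contains every combination that LCSC can form from these models. The best guarantee of a perfect search is
$$\mathcal E(N,K,\tau)=\min_{|S|\le K}\ \sup\ \mathbb E\Big[\inf_{\theta\in\mathcal L(S)}f(\theta)-f^*\Big],$$
where the supremum is over all instances of the chosen setting, in all dimensions.

### 3.2 The Worst-Case Value of Coefficient Search

**Theorem 3.1 (Lower bound).** *In either setting, let $K\ge1$, $\tau\ge1$ and $S\subseteq\{1,\dots,N\}$ with $|S|\le K$. There is an instance of dimension at most $3N$, with exact gradients, such that*
$$f(\theta)-f^*\ \ge\ G^2\eta_N\Big(\frac14\ln\frac N{K\tau}-C\Big)\qquad\text{for all }\theta\in\mathcal L(S).\tag{1}$$
*The loss has the form $f=h+\frac\beta2\|\cdot-\theta^*\|^2$, where $h$ is convex and $G$-Lipschitz on the whole space. It is differentiable at $\theta_0,\dots,\theta_N$.*

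The instance has no constraint set or steep wall that rules out extrapolation. It also does not rely on tie-breaking between subgradients. The next theorem shows that (1) is sharp. We write $\ln_+x=\max\{\ln x,0\}$.

**Theorem 3.2 (Upper bound).** *The following hold in either setting.*

*(a) Let $K\ge2$, or $K=\tau=1$. There are at most $K$ times and coefficients summing to one, depending only on $(N,K,\tau)$, for which the combination $\bar\theta$ of the snapshots $\tilde\theta_s$ satisfies*
$$\mathbb Ef(\bar\theta)-f^*\le G^2\eta_N\Big(\frac14\ln_+\frac N{K\tau}+C\Big).$$
*For $\tau=1$, the combination is a plain average.*

*(b) Save raw checkpoints at times $N,N-m,\dots,N-(K-1)m$, with window $W=Km\le N/8$. Their plain average satisfies*
$$\mathbb Ef(\bar\theta)-f^*\le G^2\eta_N\Big(\frac14\ln\frac NK+\frac W{2N}\ln m+C\Big).$$
*In (CV), the middle term can be dropped.*

**Corollary 3.3.** *In either setting, if $K\ge2$ or $K=\tau=1$, then*
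$$\Big|\frac{\mathcal E(N,K,\tau)}{G^2\eta_N}-\frac14\ln_+\frac N{K\tau}\Big|\le C .$$

Part (b) is the window-and-interval protocol of Liu et al. Whenever $W\le N/8$ and $W\ln m=O(N)$, plain averaging under this protocol is worst-case optimal up to $O(G^2\eta_N)$, among all choices of $K$ times and all searches over their span.

Cor. 3.3 also quantifies their Thm. 3.3 on combinations of three EMA snapshots. For a fixed $\gamma$, any fixed number of snapshots leaves the leading term $\frac14G^2\eta_N\ln N$ unchanged.

### 3.3 Expanded Search Spaces

Liu et al. suggest layer-wise coefficients and better optimizers as future work. These can leave $\mathcal L(S)$, so they need a separate bound.

**Theorem 3.4.** *Let $S,K,\tau$ be as in Thm. 3.1. Consider any randomized procedure that receives $\theta_0$ and $(\theta_s,\tilde\theta_s)_{s\in S}$, evaluates $f$ exactly at $Q$ adaptively chosen points of $\mathbb R^P$, and returns any point $\hat\theta\in\mathbb R^P$. If $P\ge6N(Q+1)\ln^2N$, then in either setting there is an instance with exact gradients on which*
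$$\mathbb Ef(\hat\theta)-f^*\ge G^2\eta_N\Big(\frac14\ln\frac N{K\tau}-C\Big).$$

## 4 Method

### 4.1 Definition of the Trajectory Problem

Both settings reduce to one statement about a sequence of vectors.

**Proposition 4.1.** *There are absolute constants $R_0$ and $C$ with the following property. Let $S\subseteq\{1,\dots,T\}$ contain $1$ and $T$. Put $K=|S|$, and suppose $R:=N/(K\tau)\ge R_0$. Then there are an integer $L\ge1$ with $\frac14\ln R-C\le L\le\frac14\ln N$, real sequences $\phi,\chi$, and vectors $u,z_0,g_1,\dots,g_T$ in a Hilbert space, such that the following hold with*
$$y_n=-(g_1+\dots+g_n),\qquad z_n=y_n/n\qquad(1\le n\le T).$$

1. *$\phi(0)=L$, and $\phi(s)=\chi(s)=L$ for $s\in S$. Moreover, $\phi(n)=\gamma\phi(n-1)+(1-\gamma)\chi(n)$ for all $n$.*
2. *$\langle u,z_0\rangle=L/N$, and $\langle u,y_n\rangle=\min\{n/N,1\}\,\chi(n)$ for $1\le n\le T$.*
3. *For $0\le n<T$, the number $\langle g_{n+1},z_n\rangle$ strictly exceeds $0$, $\langle u,z_n\rangle$, and $\langle g_i,z_n\rangle$ for every $i\ne n+1$.*
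4. *$\|u\|\le1$, and $\|g_{n+1}\|+\|z_n\|\le1$ for $0\le n<T$.*

The loss will be built from
$$h(\theta)=\max\{0,\ \langle u,\theta\rangle,\ \langle g_1,\theta\rangle,\dots,\langle g_T,\theta\rangle\}.\tag{2}$$
Items 3 and 4 make the $g_n$ admissible gradients of $h$. Items 1 and 2 make $\langle u,\cdot\rangle$ constant on the saved models.

### 4.2 Construction from Pulses

A *pulse* has a birth time $t\in\{1,\dots,T\}$, an integer lifetime $\ell\ge1$, an amplitude $a\ge0$ and a unit direction $v$. It adds $-av$ to $g_t$, and it adds $(a/\ell)v$ to each of $g_{t+1},\dots,g_{t+\ell}$. For $n\ge t$, its contribution to $y_n$ is therefore
$$a\big(1-(n-t)/\ell\big)_+\,v.$$

Pulses are placed in mutually orthogonal subspaces, called *slots*. Pulses in the same slot have equal amplitudes and equal lifetimes $\ell$. Their births are at least $\ell+1$ apart, and their directions have nonnegative inner products.

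Let $\mu\ge2$ be an absolute integer constant. It is fixed in Lem. A.4, and $R_0$ is chosen afterwards. Put
$$M=\mu\lceil\tau\rceil,\qquad d(n)=\operatorname{dist}(n,S),\qquad D(n)=M+d(n),\qquad \varepsilon(n)=\Big(\frac{\lceil\tau\rceil}{D(n)}\Big)^{1/4},$$
$$L=\Big\lfloor\frac14\ln\frac N{7KM}\Big\rfloor-7 .$$
For large $R_0$, this $L$ is positive and lies in the required range. Also $2^LM\le N$ and $L/N<\mu^{-1/2}$.

**(a) Main pulses make the loss large.** For $1\le t\le T$, let
$$a_t=1-(M/D(t))^{1/4}=1-\mu^{1/4}\varepsilon(t).$$
Set $b_t=a_t^2$ for $t\notin S$, and $b_t=1$ for $t\in S$. Write $B[t,r]=\sum_{i=t}^rb_i$ and $k[t,r]=|S\cap[t,r]|$. Define
$$\sigma(t)=\min_{r\in S,\ r\ge t}\frac{B[t,r]}{k[t,r]} .$$
Let $r(t)$ be any minimizer, and put $\ell(t)=r(t)-t+1$. At time $t$, launch a pulse with amplitude $a_t$ and lifetime $2\ell(t)$ in a slot of its own.

Each step thus aims at the densest stretch of checkpoints ahead of it. A unit pulse with lifetime $\lambda$ contributes $\lambda^{-1}(1-\ell/\lambda)$ to the loss $\ell$ steps later. This is largest at $\lambda=2\ell$, where it equals $1/(4\ell)$. That is the source of the constant $\frac14$.

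**(b) Readout pulses create the hyperplane.** For each scale $m\in\{2M,4M,\dots,2^LM\}$, define on the integers
$$\psi_m(n)=\min\{1,(2-d(n)/m)_+\},\qquad \phi_m(n)=\frac1m\sum_{i=0}^{m-1}\psi_m(n-i),$$
$$\chi_m(n)=\phi_m(n)+(\tau-1)\big(\phi_m(n)-\phi_m(n-1)\big).$$
Set $\phi=\sum_m\phi_m$ and $\chi=\sum_m\chi_m$. With $q=1-1/m$, let
$$p_m(n)=\min\{n/N,1\}\chi_m(n),\qquad c_{m,t}=\frac m{10}\big(p_m(t)-q\,p_m(t-1)\big),\qquad \pi_{m,\ell}=\frac{\ell q^{\ell-1}}{m^2}.$$
Lem. A.3 shows that $|c_{m,t}|\le\frac12$.

For each $m$ and each $\ell\ge1$, take $\ell+1$ two-dimensional slots, indexed by residues modulo $\ell+1$. Whenever $c_{m,t}\ne0$, launch a pulse at time $t$ for every $\ell$, in the slot indexed by $t$. It has lifetime $\ell$, amplitude $m^{-1/4}\sqrt{\pi_{m,\ell}}$, and direction
$$\Big(c_{m,t},\ \sqrt{1-c_{m,t}^2}\Big).$$
These directions have pairwise inner products at least $\frac12$. In each of the $\ell+1$ slots, give $u$ the component $\big(10m^{-3/4}\sqrt{\pi_{m,\ell}},\,0\big)$. Reusing slots is what keeps $\|u\|$ bounded, however large $K$ is.

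**(c) Marker pulses break ties.** At each time $t$, launch a pulse with amplitude $\varepsilon(t)$ and lifetime $1$ in a slot of its own.

**(d) Initialization.** Take two further orthonormal directions $e,e'$. Add $\mu^{-1/4}e$ to $g_1$, add $e'/2$ to $u$, and set $z_0=\mu^{-1/4}e+(2L/N)e'$. The vector $u$ has no other components.

## 5 Discussion and Conclusion

**What the bounds say.** In the framework used to motivate LCSC, the best worst-case guarantee is determined by $K\tau$, up to $O(G^2\eta_N)$. One running average over the last half of training attains the optimal rate. No search over $o(N)$ prescheduled raw checkpoints does.

**Scope.** The saving times must be fixed in advance. A uniformly random iterate from the last half already has expected error $O(G^2\eta_N)$. The step sizes are those of (SC) and (CV), and annealing to a known horizon avoids the logarithm. The instance is high-dimensional and depends on $S$. We have not optimized the additive constant, which dominates the logarithm at practical values of $N/K$.

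The results do not contradict the experiments of Liu et al., which use nonconvex models and a search metric different from the training loss. They show that a worst-case advantage of searched over well-chosen fixed coefficients, beyond $O(G^2\eta_N)$, must come from assumptions outside this framework.

## A Proofs of the Theoretical Results

We begin with four lemmas on the construction of Sec. 4.2. The symbol $\lesssim$ hides absolute constants that do not depend on $\mu$.

**Lemma A.1.** *For $1\le n<T$,*
$$H(n):=\langle g_{n+1},y_n\rangle=\sum_{\text{pulses with }t\le n}\frac{a^2}\ell\Big(1-\frac{n-t}\ell\Big)_+ .$$
*Moreover, $H(n)\ge\varepsilon(n)^2$, and $\langle g_i,y_n\rangle\le H(n)-\varepsilon(n)^2$ for $i\ne n+1$.*

*Proof.* Fix a slot in which $y_n$ is nonzero. There $y_n$ equals $\lambda v$ for a single pulse, with $\lambda>0$, and $g_{n+1}$ equals $(a/\ell)v$. This gives the formula for $H(n)$.

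In the same slot, each $g_i$ equals $0$, $-av'$ or $(a/\ell)v'$, where $v'$ is a unit vector with $\langle v,v'\rangle\ge0$. Its inner product with $\lambda v$ is thus at most $\lambda a/\ell$. The marker born at $n$ contributes $\varepsilon(n)^2$ when $i=n+1$, and at most $0$ otherwise. The direction $e$ contributes a negative amount when $i=1$, and nothing otherwise. ∎

**Lemma A.2.** *For $1\le n<T$, the main pulses contribute at least $\frac14\ln\frac n{KD(n)}-6$ to $H(n)$.*

*Proof.* Write $d=d(n)$ and $D=D(n)$. Contributions are nonnegative, so we may assume $n/(KD)\ge\exp(24)$. Let $s\in S$ satisfy $|n-s|=d$. Then $s\ge n/2$.

*Step 1: $B$ is close to the interval length.* Let $t\le r$ with $r\in S$, and put $\ell=r-t+1$ and $k=k[t,r]$. A nearest point of $S$ to any $i\in[t,r]$ lies in $[t,r]$ or is the last point of $S$ before $t$. So $d(\cdot)$ takes each value at most $2(k+1)\le4k$ times on $[t,r]$. Hence the $j$-th smallest value of $1+d(\cdot)$ on this interval is at least $j/(4k)$. Since $1-b_i\le2M^{1/4}(1+d(i))^{-1/4}$,
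$$\ell-B[t,r]\le2(4kM)^{1/4}\sum_{j=1}^{\ell}j^{-1/4}\le4\ell\,(Mk/\ell)^{1/4}.\tag{3}$$

*Step 2: records.* For $1\le t\le s$, define
$$\sigma_s(t)=\min_{r\in S,\ r\ge s}\frac{B[t,r]}{k[t,r]}.$$
Let $s=t_0>t_1>\dots>t_J$ be the times $t$ with $\sigma_s(t)>\sigma_s(t')$ for all $t<t'\le s$. Put
$$\sigma_j=\sigma_s(t_j),\qquad r_j=r(t_j),\qquad \ell_j=\ell(t_j),\qquad B_j=B[t_j,r_j].$$
Since $B\ge k$ on every interval, $1=\sigma_0<\dots<\sigma_J$. Also $\sigma_J\ge\sigma_s(1)$. We establish three facts.

(i) *$r_j\ge s$ and $\sigma(t_j)=\sigma_j$.* Otherwise, some $r\in S\cap[t_j,s)$ has $B[t_j,r]/k[t_j,r]\le\sigma_j$. Append to $[t_j,r]$ an interval attaining $\sigma_s(r+1)<\sigma_j$. The union starts at $t_j$, ends at or after $s$, and has ratio below $\sigma_j$. This is a contradiction. Since $\sigma=1$ on $S$, it also follows that $t_j\notin S$ for $j\ge1$.

(ii) *$B_j\ge B_{j-1}\ge1$.* By (i), $r_j$ minimizes $B[t,r]-\sigma_jk[t,r]$ over $r\in S$ with $r\ge s$, when $t=t_j$. The same holds for every $t\le s$, because changing $t$ adds a constant. Adding the optimality inequalities for $j$ and $j-1$ gives
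$$(\sigma_j-\sigma_{j-1})\big(k[s,r_j]-k[s,r_{j-1}]\big)\ge0.$$
Thus $r_j\ge r_{j-1}$, and the intervals $[t_j,r_j]$ are nested.

(iii) *$\ln(\sigma_j/\sigma_{j-1})\le b_{t_j}/B_{j-1}$.* We have $\sigma_s(t_j+1)\le\sigma_{j-1}$. The minimizing property in (ii) then gives $B[t_j+1,r_{j-1}]\le\sigma_{j-1}k[t_j+1,r_{j-1}]$. Therefore
$$\sigma_j\le\frac{B[t_j,r_{j-1}]}{k[t_j,r_{j-1}]}\le\sigma_{j-1}+\frac{b_{t_j}}{k[t_{j-1},r_{j-1}]}=\sigma_{j-1}\Big(1+\frac{b_{t_j}}{B_{j-1}}\Big).$$

*Step 3: summation.* Let $w(x)=(1-5(D/x)^{1/4})_+$, which is nondecreasing and at most $1$. Consider $j\ge1$ with $w(\sigma_j)>0$.

We have $D<\sigma_j\le B[t_j,s]\le s-t_j+1$, so $t_j\le s-d\le n$. Also $n-t_j\le\ell_j+d$ and $\ell_j\ge\sigma_j$. By (3), $B_j/\ell_j\ge1-4(M/\sigma_j)^{1/4}$. The main pulse born at $t_j$ therefore contributes at least
$$\frac{b_{t_j}}{4\ell_j}\Big(1-\frac d{\ell_j}\Big)\ge\frac{b_{t_j}}{4B_j}\,w(\sigma_j).$$
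By (ii), replacing each $B_j$ by $B_{j-1}$ increases $\sum_jb_{t_j}w(\sigma_j)/B_j$ by at most $\sum_j(1/B_{j-1}-1/B_j)\le1$. Using (iii),
$$\sum_{j=1}^J\frac{b_{t_j}}{B_j}w(\sigma_j)\ge\sum_{j=1}^Jw(\sigma_j)\ln\frac{\sigma_j}{\sigma_{j-1}}-1\ge\int_1^{\sigma_J}\frac{w(x)}x\,dx-1\ge\ln\frac{\sigma_J}D-21 .$$

Finally, every $r\in S$ with $r\ge s$ satisfies $r/k[1,r]\ge n/(2K)\ge8^4M$. So (3) gives $B[1,r]\ge r/2$, and hence $\sigma_J\ge\sigma_s(1)\ge n/(4K)$. The lemma follows because $(21+\ln4)/4<6$. ∎

**Lemma A.3.** *For each scale $m$, we have $\chi_m\le1+\tau/m$ and $|c_{m,t}|\le\frac12$. Also $\chi_m(n)=0$ if $d(n)\ge3m$, and $c_{m,t}=0$ if $d(t)>3m$. Items 1 and 2 of Prop. 4.1 hold, and $\|u\|^2-\frac14\lesssim M^{-1/2}$.*

*Proof.* The function $\psi_m$ is $(1/m)$-Lipschitz and takes values in $[0,1]$. It equals $1$ where $d\le m$ and vanishes where $d\ge2m$. This gives both support claims. It also gives $\phi_m=\chi_m=1$ on $S$, and $\phi_m(0)=1$ because $1\in S$. The recursion in item 1 is a rearrangement of the definition of $\chi_m$.

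We have $\phi_m(n)-\phi_m(n-1)=(\psi_m(n)-\psi_m(n-m))/m$. So the first and second differences of $\phi_m$ are bounded by $1/m$ and $2/m^2$. Since $m\ge2\tau$, it follows that $|\chi_m|\le1+\tau/m\le\frac32$, and that $\chi_m$ is $(2/m)$-Lipschitz. Since $m\le N$,
$$|p_m(t)-qp_m(t-1)|\le\frac3{2N}+\frac2m+\frac3{2m}\le\frac5m .$$
Hence $|c_{m,t}|\le\frac12$.

Summing power series gives, for integers $i\ge0$,
$$\sum_{\ell\ge1}\pi_{m,\ell}(1-i/\ell)_+=q^i,\qquad\sum_{\ell\ge1}(\ell+1)\pi_{m,\ell}=2m .$$
By the first identity and $p_m(0)=0$, the contribution of scale $m$ to $\langle u,y_n\rangle$ is
$$\sum_{t=1}^n\frac{10}m\,c_{m,t}\,q^{n-t}=\sum_{t=1}^n\big(p_m(t)-qp_m(t-1)\big)q^{n-t}=p_m(n).$$
Summing over $m$ proves item 2 for $n\ge1$. The value $\langle u,z_0\rangle=L/N$ is immediate. By the second identity, scale $m$ contributes $200m^{-1/2}$ to $\|u\|^2$, and these terms form a geometric series. ∎

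**Lemma A.4.** *If $\mu$ is a sufficiently large absolute constant, then item 4 of Prop. 4.1 holds.*

*Proof.* The bound on $u$ follows from Lem. A.3. Fix $1\le n\le T$. We show that, apart from the main pulse born at $n$, all contributions to $\|g_n\|+\|z_{n-1}\|$ total $\lesssim\varepsilon(n)$. Note that $D(n)^{-1/4}\le\varepsilon(n)$.

*Older main pulses.* Suppose $t<n\le t+2\ell(t)$. Then $\ell(t)\ge d(t)$, and $d(n)\le d(t)+n-t\le3\ell(t)$. Also $a_t\le d(t)/M$. Hence
$$\frac{a_t}{\ell(t)}\le\min\Big\{\frac1M,\ \frac3{d(n)},\ \frac2{n-t}\Big\}\le\frac6{D(n)+n-t}.$$
These pulses are orthogonal, so they contribute at most $\sum_{i\ge1}9/(D(n)+i)^2\le9/D(n)$ to $\|g_n\|^2$.

*Readout pulses.* At scale $m$, births contribute at most $m^{-1/2}$ to $\|g_n\|^2$. At most $\ell$ older pulses of lifetime $\ell$ are decaying, and together they contribute at most $m^{-1/2}\pi_{m,\ell}/\ell$. Since $\sum_\ell\pi_{m,\ell}=1$, the scales with $6m\ge d(n)$ contribute $\lesssim D(n)^{-1/2}$ in total.

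If $6m<d(n)$, there is no birth at scale $m$. Any decaying pulse was born at a time $t$ with $d(t)\le3m$, so its lifetime exceeds $d(n)/2$. The scale then contributes at most $2m^{-1/2}/d(n)$. Such scales exist only if $d(n)>M$, so their total is $\lesssim1/D(n)$.

*Markers and initialization.* The markers in $g_n$ have norms $\varepsilon(n)$ and, for $n\ge2$, $\varepsilon(n-1)\le2\varepsilon(n)$. The $e$-component of $g_1$ and the vector $z_0$ have norms $\lesssim\mu^{-1/4}=\varepsilon(1)$.

*The iterate.* The pulses present at any one time are orthogonal. The squared amplitudes of those born at time $t$ sum to $\lesssim\min\{1,t/M\}+\mu^{-1/2}$. Including the direction $e$, we obtain for $1\le i<T$
$$\|z_i\|^2\lesssim\min\Big\{\frac1i,\frac1M\Big\}+\frac{\mu^{-1/2}}i\lesssim\Big(\frac{\lceil\tau\rceil}{M+i}\Big)^{1/2}\le\varepsilon(i+1)^2 .$$
The last step uses $d(i+1)\le i$.

Altogether,
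$$\|g_n\|+\|z_{n-1}\|\le1-\mu^{1/4}\varepsilon(n)+C_0\,\varepsilon(n),$$
with $C_0$ independent of $\mu$. Take $\mu\ge C_0^4$. ∎

### A.1 Proof of Prop. 4.1

Only item 3 remains. For $n=0$, we have $\langle g_1,z_0\rangle=\mu^{-1/2}>L/N$, and $\langle g_i,z_0\rangle=0$ for $i>1$. For $n\ge1$, by Lem. A.1 it suffices to prove $x\chi(n)<H(n)$, where $x=\min\{n/N,1\}$.

Let $I$ be the number of scales with $3m>d(n)$. If $I=0$, then $\chi(n)=0$ and we are done. Otherwise, Lem. A.3 gives $\chi(n)\le I+1$. The smallest of these scales is $2^{L-I+1}M$, so
$$D(n)\le7\cdot2^{L-I}M .$$

*Case 1: $x\ge\exp(-2L)$.* Put $A=L+1-(L-I)/4$, so that $A\ge\max\{I+1,\,3L/4\}$. Lem. A.2 and the definition of $L$ give
$$H(n)\ge\varepsilon(n)^2+A+\tfrac14\ln x .$$
The function $x\mapsto A(1-x)+\frac14\ln x$ is concave and vanishes at $1$. At $x=\exp(-2L)$ it is at least $\frac{3L}4\cdot\frac23-\frac L2=0$. It is therefore nonnegative between these points, and $H(n)>xA\ge x\chi(n)$.

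*Case 2: $x<\exp(-2L)$.* For $R_0$ large enough, $L$ is so large that
$$x\chi(n)\le(L+1)\exp(-2L)<(7\mu2^L)^{-1/2}\le\varepsilon(n)^2\le H(n).\qquad∎$$

### A.2 Proof of Thm. 3.1

If $N/(K\tau)<4R_0$, the right side of (1) is negative for large $C$, and $h=0$ with $\theta_0=\theta^*$ suffices. Otherwise, we apply Prop. 4.1 to a set of at most $4K$ times, with $T\le2N+1$.

Restrict to the span of $u,z_0,g_1,\dots,g_T$, which has dimension at most $T+2\le3N$. The function $h$ in (2) is convex, nonnegative and $1$-Lipschitz, with $h(0)=0$. By item 3, for $n<T$ it is positive and differentiable at every positive multiple of $z_n$, with gradient $g_{n+1}$.

*Setting (SC).* By rescaling, assume $\beta=G=1$. Use the times $S\cup\{1,N+1\}$, with $T=N+1$. Let $f=h+\frac12\|\cdot\|^2$ and $\theta_0=z_0$.

If $\theta_{n-1}=z_{n-1}$, the update reads $n\theta_n=(n-1)\theta_{n-1}-g_n$. By induction, $\theta_n=z_n$ for $n\le N$. Item 4 gives $\|\nabla f(\theta_n)\|\le1$ for $0\le n\le N$. By items 1 and 2,
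$$\langle u,\theta_n\rangle=\chi(n)/N\quad(n\ge1),\qquad\langle u,\tilde\theta_n\rangle=\phi(n)/N\quad(n\ge0).$$
So $\theta_0$ and all saved models lie on the hyperplane $\langle u,\theta\rangle=L/N$.

*Setting (CV).* By rescaling, assume $G=1$ and $\Delta=\sqrt N$, so that $\eta_n=1$. Use the times $(N+S)\cup\{1,N,2N+1\}$, with $T=2N+1$. Let $f=h$ and $\theta_0=y_N$.

Since $\langle g_{n+1},y_n\rangle\ge0$, we have $\|y_{n+1}\|^2\le\|y_n\|^2+1$. Hence $\|\theta_0\|\le\sqrt N$. The iterates are $\theta_n=y_{N+n}$, and $\chi(N)=\phi(N)=L$. Thus
$$\langle u,\theta_n\rangle=\chi(N+n),\qquad\langle u,\tilde\theta_n\rangle=\phi(N+n).$$
So $\theta_0$ and all saved models lie on the hyperplane $\langle u,\theta\rangle=L$.

In both settings, $f^*=0$ and $f\ge h\ge LG^2\eta_N$ on the hyperplane. Translate the instance so that $\theta_0=0$. The hyperplane then becomes a linear subspace, and it contains $\mathcal L(S)$. ∎

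### A.3 Proof of Thm. 3.2

Put $F_n=(\mathbb Ef(\theta_n)-f^*)/G^2$. Let $w$ be square-integrable and determined by the run up to $\theta_n$. Expanding $\|\theta_{n+1}-w\|^2$ and using (strong) convexity gives
$$2\,\mathbb E[f(\theta_n)-f(w)]\le\frac{\mathbb E\|\theta_n-w\|^2}{\eta_n}-\frac{\mathbb E\|\theta_{n+1}-w\|^2}{\eta_{n+1}}+\eta_{n+1}G^2\tag{4}$$
for $1\le n\le N$. Here we used $1/\eta_{n+1}-\beta=1/\eta_n$, which holds in both settings.

*A good earlier iterate.* Let $e_n=\mathbb E\|\theta_n-\theta^*\|^2$. In (SC), combining (4) with $f(\theta)-f^*\ge\frac\beta2\|\theta-\theta^*\|^2$ gives
$$n(n+1)e_{n+1}\le n(n-1)e_n+G^2/\beta^2.$$
Hence $e_n\le G^2/(\beta^2n)$ for $n\ge2$. In (CV), $e_n\le\Delta^2+n\eta_N^2G^2\le2\Delta^2$.

In both settings, $e_n/\eta_n\le2NG^2\eta_N$ for $2\le n\le N$. Summing (4) with $w=\theta^*$ over $N/4\le n\le N/2$ yields an index $n^*$ in this range with $F_{n^*}\le C\eta_N$.

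**Lemma A.5.** *Let $A(n_1,k)=\frac1k\sum_{n=n_1-k+1}^{n_1}F_n$. If $N/4\le n_0\le n_1-k$ and $n_1\le N$, then*
$$A(n_1,k)\le F_{n_0}+\eta_{n_1}\Big(\frac14\ln\frac{n_1-n_0}k+4\Big).$$

*Proof.* Define weights backwards, writing $V_n=\sum_{i=n}^{n_1}v_i$. Set $v_n=k^{-1/2}$ for the last $k$ indices. Set $v_n=1/V_{n+1}$ for $n_0\le n\le n_1-k$, and set $v_{n_0-1}=0$. The sequence $v_n$ is nondecreasing, so
$$w_n=\frac1{v_n}\sum_{i=n_0}^n(v_i-v_{i-1})\theta_i$$
is a convex combination of iterates. We have $w_{n_0}=\theta_{n_0}$, and $v_n(\theta_n-w_n)=v_{n-1}(\theta_n-w_{n-1})$ for $n>n_0$.

Multiply (4), with $w=w_n$, by $v_n^2$, and sum over $n$. The distance terms telescope. Applying Jensen's inequality to $f(w_n)$ gives
$$\sum_{n=n_0}^{n_1}(v_{n-1}V_n-v_nV_{n+1})F_n\le\frac12\sum_{n=n_0}^{n_1}\eta_{n+1}v_n^2 .$$
The coefficient on the left is $-1$ at $n_0$, is $1/k$ on the last $k$ indices, and is $0$ elsewhere.

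For $n\le n_1-k$, we have $V_n^2\ge V_{n+1}^2+2$. Hence $v_{n_1-i}^2\le1/(2i-k)$ for $i\ge k$. It follows that
$$\sum_nv_n^2\le2+\frac12\ln\frac{2(n_1-n_0)}k,\qquad(n_1-n)v_n^2\le1 .$$
Since $\eta_{n+1}\le\eta_{n_1}\big(1+4(n_1-n)/N\big)$, the lemma follows. ∎

*Equally spaced blocks.* Let $1\le k\le m$ and $W=K'm\le N/8$. For $0\le i<K'$, apply Lem. A.5 with $n_1=N-im$ and each $n_0\in(n_1-2m,\,n_1-m]$. Averaging over $n_0$ and $i$ gives
$$\frac1{K'}\sum_iA(N-im,k)\le A(N-m,W)+\eta_{N-W}\Big(\frac14\ln\frac{2m}k+4\Big).$$
Apply the lemma once more to $A(N-m,W)$, with $n_0=n^*$. Using $\eta_{N-W}\le(1+2W/N)\eta_N$ and $(W/N)\ln(N/W)\le1$, we obtain
$$\frac1{K'}\sum_iA(N-im,k)\le\eta_N\Big(\frac14\ln\frac NW+\frac14\Big(1+\frac{2W}N\Big)\ln\frac mk+C\Big).\tag{5}$$
In (CV) the step size is constant, so the term $2W/N$ is absent. Taking $k=1$ and $K'=K$, and applying Jensen's inequality, proves (b).

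*EMA snapshots.* For (a), choose
$$m=\min\{\lceil\tau\rceil,\lfloor N/8\rfloor\},\qquad K'=\min\{\lceil K/2\rceil,\lfloor N/(8m)\rfloor\}.$$
Then $\min\{K\tau/2,\,N/16\}\le W\le N/8$. A negative coefficient cancels the older history of the EMA:
$$\frac{\tilde\theta_s-\gamma^m\tilde\theta_{s-m}}{1-\gamma^m}=\sum_{j=0}^{m-1}\omega_j\theta_{s-j},\qquad\omega_j=\frac{(1-\gamma)\gamma^j}{1-\gamma^m}.$$
Let $\bar\theta$ be the average of these vectors over $s=N-im$, for $0\le i<K'$. This uses $K'+1\le K$ snapshots if $K\ge2$, and only $K'$ snapshots if $\gamma=0$.

Set $\omega_m=0$. The weights $(\omega_j)$ are a mixture of uniform averages of the last $k$ iterates, with probabilities $k(\omega_{k-1}-\omega_k)$ for $1\le k\le m$. Since $k\ln(m/k)\le m$ and $m/\tau\le2$,
$$\sum_{k=1}^mk(\omega_{k-1}-\omega_k)\ln\frac mk\le m\omega_0\le\frac{m/\tau}{1-\exp(-m/\tau)}\le3 .$$
Averaging (5) over this mixture and applying Jensen's inequality proves (a). ∎

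Cor. 3.3 follows from Thm. 3.1, Thm. 3.2(a) and $\mathcal E\ge0$.

### A.4 Proof of Thm. 3.4

As in App. A.2, we may assume $N/(K\tau)\ge4R_0$. Take the translated instance constructed there, on a space $E$ with $\dim E\le3N$. Let $V=\mathcal L(S)$, and let $V'$ be its orthogonal complement in $E$. Recall that $h\ge\Lambda:=LG^2\eta_N$ on $V$.

Identify $V$ with a fixed subspace of $\mathbb R^P$. Draw a uniformly random linear isometry $U:V'\to V^\perp$, and let $\iota(v+v')=v+Uv'$. Define
$$f_U(\theta)=\max\big\{h(\iota^\top\theta),\ G\|\theta-\iota\iota^\top\theta\|\big\}+\frac\beta2\|\theta-\iota\theta^*\|^2 .$$
This function has minimum $0$ at $\iota\theta^*$. Since $h>0$ at the iterates, the run on $f_U$ is $(\iota\theta_n)$, with unchanged gradient norms. The saved models lie in $V$, so they do not depend on $U$.

Write each query as $v+r$, with $v\in V$ and $r\in V^\perp$. The value of $f_U$ is determined by the query and by $U^\top r$. Count the output as query $Q+1$. Orthonormalize the successive components $r$ into $o_1,\dots,o_{Q+1}\in V^\perp$, choosing a new direction by a fixed rule whenever one is redundant. We may reveal $U^\top o_i$ to the procedure after query $i$, since this only helps it.

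Condition on the procedure's random seed and on $U^\top o_1,\dots,U^\top o_{i-1}$. Then $o_i$ is determined, and the law of $U$ is invariant under orthogonal maps of $V^\perp$ that fix $o_1,\dots,o_{i-1}$. Therefore
$$\mathbb E\|U^\top o_i\|^2\le\frac{\dim V'}{\dim V^\perp-Q}\le\frac{6N}P .$$

For the output $\hat\theta=v+r$, put $\delta=\|U^\top r\|/\|r\|\in[0,1]$, with $\delta=0$ if $r=0$. By Cauchy–Schwarz,
$$\mathbb E\delta^2\le6N(Q+1)/P\le1/\ln^2N.$$
The two terms in the maximum defining $f_U(\hat\theta)$ are at least $\Lambda-G\delta\|r\|$ and $G(1-\delta)\|r\|$, respectively. Averaging them with weights $1-\delta$ and $\delta$ gives $f_U(\hat\theta)\ge(1-\delta)\Lambda$. Since $L\le\frac14\ln N$,
$$\mathbb Ef_U(\hat\theta)\ge\big(L-\tfrac14\big)G^2\eta_N .$$
Some fixed $U$ satisfies the same inequality, with the expectation taken over the seed alone. ∎
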